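# A Theoretical Understanding of Efficient Multiple-Instance Learning: Token Sparsification, Hardness, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-instance learning, an example is a bag of $L$ tokens, labeled positive when at least one token lies in an unknown target set. For rectangles in $\mathbb R^d$ and independent tokens, $\tilde O(d/\epsilon)$ bags suffice for error $\epsilon$, but the best polynomial-time bound, due to Blum and Kalai (1998), is $\tilde O(d^2L/\epsilon^2)$. We give a polynomial-time learner that needs $\tilde O(dL/\epsilon)$ bags for every token distribution, and $\tilde O(sL/\epsilon)$ bags when the rectangle has $s$ faces. It trains hard attention masks by repeatedly discarding label-irrelevant tokens. We prove two matching lower bounds. Statistical query learners need $\tilde\Omega(dL/\epsilon)$ bags unconditionally. Under a partite planted clique conjecture, all polynomial-time learners need $\tilde\Omega(sL/\epsilon)$ bags for $s=o(\sqrt d)$. For halfspaces with margin $\gamma$, we obtain $\tilde O(L/(\gamma^2\epsilon))$ bags and a matching statistical query bound.

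## 1 Introduction

Multiple-instance learning (MIL) studies examples that are bags of $L$ instances, which we call tokens. A bag is positive if one of its tokens is label-relevant, and the learner is not told which one. Dietterich et al. (1997) introduced the model for drug design, with axis-parallel rectangles as targets. It is now also used for pathology images (Ilse et al., 2018) and for learning step-level rewards from outcome labels (Jia et al., 2026).

The basic theoretical problem is to learn a rectangle in $\mathbb R^d$ from bags of independent tokens. Long and Tan (1998) gave a polynomial-time learner for product distributions. Auer et al. (1998) handled all distributions with $\tilde O(d^2L^2/\epsilon^2)$ bags. Blum and Kalai (1998) improved this to $\tilde O(d^2L/\epsilon^2)$, which to our knowledge is still the best bound. With unlimited computation, the dependence on $L$ is only logarithmic (Sabato and Tishby, 2012). This leaves a gap of order $dL/\epsilon$ and the following question.

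> *How many bags does a polynomial-time multiple-instance learner need?*

Our approach comes from the analysis of shallow Vision Transformers by Li et al. (2023). In their data model, the sample complexity is controlled by the fraction of label-relevant tokens. Training concentrates attention on those tokens, and discarding the others lowers the number of samples required. We turn this principle into a loop: each round of sparsification reduces the noise in the statistics that decide the next round.

**Contributions**: We answer the question up to logarithmic factors, in the senses listed in Table 1.

*Table 1: Number of bags, with logarithmic factors omitted.*

| | Rectangles | Rectangles with $s$ faces |
|---|---|---|
| Unlimited computation | $d/\epsilon$ | $s/\epsilon$ |
| Blum and Kalai (1998) | $d^2L/\epsilon^2$ | $d^2L/\epsilon^2$ |
| Our polynomial-time learner | $dL/\epsilon$ | $sL/\epsilon$ |
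| Our lower bounds | $dL/\epsilon$ (statistical queries) | $sL/\epsilon$ (partite planted clique, $s=o(\sqrt d)$) |

**First, we improve the bound of Blum and Kalai by a factor $d/\epsilon$.** The learner is distribution-free and, for general rectangles, outputs a rectangle. For rectangles with few faces, its dependence on $d$ is polylogarithmic.

**Second, we show that the remaining factor $L$ is a price of computational efficiency.** Both lower bounds allow the learner to output an arbitrary bag classifier. We know of no earlier statistical-computational gap for this problem with independent tokens.

**Third, the method extends beyond rectangles.** It gives the optimal statistical-query-level rate for margin halfspaces. It also gives $\tilde O(\mathrm{poly}(d)\,L/\epsilon)$ bags for every class that is efficiently learnable from statistical queries under all distributions.

### 1.1 Background and Related Work

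**Dependent tokens.** If the tokens in a bag may be arbitrarily dependent, learning rectangles is at least as hard as learning DNF formulas (Auer et al., 1998). Sabato and Tishby (2012) treat this case with an oracle for learning under one-sided error, and Goel and Klivans (2019) treat it under margin conditions. Margin-based MIL goes back to Andrews et al. (2002).

**Statistical-computational gaps.** We use the statistical query model (Kearns, 1998) with the VSTAT oracle of Feldman et al. (2017), and a planted clique variant of Brennan and Bresler (2020). Diakonikolas et al. (2023) prove a gap of a different kind, in the dependence on $\epsilon$, for single instances with random label noise.

**Borrowed tools.** Set cover was used for attribute-efficient learning by Haussler (1988). Selecting many sets at random in one step comes from parallel set cover (Berger et al., 1994). Discarding examples that are already explained is the covering strategy of Rivest (1987). The cloning of bits in our reduction follows Brennan et al. (2019). Feldman et al. (2015) used hypercontractivity for statistical query bounds.

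**Notations**: Vectors and bags are bold, and subsets of the token space are calligraphic. For a distribution $P$, we write $P\phi=\mathbb E_{\mathbf x\sim P}\phi(\mathbf x)$. For a random vector, $\mathrm{Var}\,Z=\mathbb E\|Z-\mathbb EZ\|^2$. We put $\Lambda=\log(2dL/\epsilon)$, and $\tilde O,\tilde\Omega$ hide powers of $\Lambda$. Arithmetic on real inputs has unit cost.

## 2 Problem Formulation and Learning Algorithm

Let $\mathcal C\subseteq\mathbb R^d$ be an unknown target. A token is *label-relevant* if it lies in $\mathcal C$. A bag $\mathbf X=(\mathbf x_1,\dots,\mathbf x_L)$ has label $y=\max_l\mathbb 1[\mathbf x_l\in\mathcal C]$. The learner receives $N$ independent labeled bags. The risk of a bag classifier $h$ is
$$f(h)=\Pr[h(\mathbf X)\ne y].$$
A set $\mathcal U$ of tokens defines the classifier $\max_l\mathbb 1[\mathbf x_l\in\mathcal U]$, whose risk we write as $f(\mathcal U)$.

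Our learner builds $\mathcal U$ as a union of *masks*. A mask $\mathcal A$ is a hard attention head: it retains the tokens in $\mathcal A$ and drops the rest. A bag is *live* if it has no token in the current $\mathcal U$. Each new mask is trained on live bags only. It should retain half of their relevant tokens and almost none of their irrelevant tokens. Algorithms 1 and 2 in Appendix B give the details.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**(P1). Noise is proportional to the number of retained irrelevant tokens.** The relevant mass of a region can be estimated by comparing its token counts in positive and negative bags. The variance is about the number of irrelevant tokens per bag in that region. Sparsification lowers this number from $L$ to $L/s$ before any test needs accuracy $1/s$. This saves a factor $s$.

**(P2). Constant recall per mask is enough.** Live bags again have independent tokens. Hence $\log(1/\epsilon)$ masks of recall $1/2$ replace one mask of recall $1-\epsilon$, and the only further cost is waiting for live bags. This saves a factor $1/\epsilon$.

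**(P3). The factor $L$ is paid at the start.** Before any token has been discarded, a positive bag hides one relevant token among $L$. Both lower bounds show that, with fewer bags, an efficient learner cannot even halve the risk of the constant classifier.

### 3.2 Data Model

The tokens of a bag are drawn independently from an arbitrary unknown distribution $\mathcal D$. We consider two target classes.

A *rectangle with $s$ faces* is a product of intervals with at most $s$ finite endpoints in total. Its complement is a union of at most $s$ axis-parallel halfspaces. Every rectangle has at most $2d$ faces, and conjunctions of $s$ literals are a special case.

A *halfspace with margin $\gamma$* is $\mathcal C=\{\mathbf x:\mathbf w_*^\top\mathbf x>0\}$, where $\|\mathbf w_*\|=1$ and, almost surely, $\|\mathbf x\|\le1$ and $|\mathbf w_*^\top\mathbf x|\ge\gamma$.

Rectangles with $s$ faces induce at most $(2d(2NL+1))^s$ labelings of $2N$ bags. By the standard VC bound, any consistent rectangle with $s$ faces therefore has risk at most $\epsilon$ after $O(s\Lambda/\epsilon)$ bags. This is the counting argument of Sabato and Tishby (2012).

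### 3.3 Formal Theoretical Results

**Theorem 1 (Rectangles).** *Let $\epsilon\le1/2$ and $1\le s\le2d$. There is a learner running in time $\mathrm{poly}(d,L,1/\epsilon)$ that, for every $\mathcal D$ and every rectangle with $s$ faces, draws*
$$N=O\!\left(\frac{sL}{\epsilon}\,\Lambda^9\right)$$
*bags and achieves risk at most $\epsilon$ with probability at least $0.99$. Its output is a union of $O(\log(1/\epsilon))$ rectangles. For $s=2d$, the output can be made a single rectangle.*

**Theorem 2 (Margin halfspaces).** *Let $\epsilon\le1/2$. For halfspaces with margin $\gamma$, a learner running in time $\mathrm{poly}(d,L,1/\gamma,1/\epsilon)$ achieves risk at most $\epsilon$ with probability at least $0.99$ from*
$$N=O\!\left(\frac{L\log^2(1/\epsilon)}{\gamma^2\epsilon}\right)$$
*bags.*

The oracle $\mathrm{VSTAT}(N)$ models averages over $N$ bags. Given a function $\phi(\mathbf X,y)\in[0,1]$ of a whole labeled bag, with mean $p$, it may return any value within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$.

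**Theorem 3 (Statistical query lower bound).** *There are absolute constants $C,c>0$ such that the following holds. Suppose that $\epsilon\le1/64$, $d\ge C\Lambda^4$, $2\le u\le d/(C\Lambda^2)$, and*
$$1\le N\le\frac{c\,dL}{\epsilon\,u\,\Lambda}.$$
*There are a distribution $\mathcal D$ on $\{0,1\}^d$ and a family of rectangles such that every learner making at most $e^u/2-1$ queries to $\mathrm{VSTAT}(N)$ has risk above $\epsilon$ with probability at least $1/2$, for some target in the family and some valid oracle. After appending a constant coordinate and rescaling, these targets are halfspaces with margin $\Omega(1/\sqrt{d\Lambda})$.*

The last theorem uses the $k$-part bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 1.** *Consider a $kg\times d$ binary matrix whose rows form $k$ known groups of size $g$. Under $H_0$, its entries are independent fair bits. Under $H_1$, one uniform row of each group and a uniform set $S$ of $s$ columns are chosen, and the entries in both a chosen row and a chosen column are reset to $1$. If $kg$ and $d$ are polynomially related, $k=o(g)$, and $s=o(\sqrt d)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

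**Theorem 4 (Lower bound for all efficient learners).** *Suppose Assumption 1 holds. Let $L\to\infty$ and $\lambda=\lceil\log_2L\rceil$. Let $d$ be polynomially related to $L$, let $L^{-O(1)}\le\epsilon\le1/16$, and let $\lambda^2\le s=o(\sqrt d)$. No polynomial-time learner with polynomial-time evaluable hypotheses learns conjunctions of $s$ variables on $\{0,1\}^d$, for all $\mathcal D$, to risk $\epsilon$ with probability $0.99$ from*
$$N\le\frac{sL}{\epsilon\,\lambda^4}$$
*bags.*

**Remark 1 (Tightness).** Take $u=\Lambda^2$ in Theorem 3. Any polynomial number of queries then requires $N=\tilde\Omega(dL/\epsilon)$ for rectangles and $N=\tilde\Omega(L/(\gamma^2\epsilon))$ for margin halfspaces. Theorem 4 matches Theorem 1 in $s$, $L$ and $\epsilon$ simultaneously. Since $d$ may be an arbitrarily small power of $L$, it also excludes every bound of the form $\mathrm{poly}(d,1/\epsilon)\,L^{1-\delta}$ with $\delta>0$.

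**Remark 2 (Confidence).** The probability $0.99$ becomes $1-\delta$ by the usual method of running the learner $O(\log(1/\delta))$ times and validating on fresh bags.

The next proposition describes how attention concentrates while one mask is trained. Let $P$ and $Q$ be the laws of a relevant and an irrelevant token in a live bag.

**Proposition 1 (Concentration of attention).** *In Algorithm 2, run with valid inputs, with probability at least $1-\epsilon/(4L)$ the mask after $j$ levels satisfies $Q(\mathcal A)\le2s\,2^{-j}$ for every $j$. The final mask satisfies $\mathbb E\,P(\mathcal A)\ge1/2$.*

**Proof idea sketch**: The mask is trained in levels $\mu=1,1/2,1/4,\dots$. At level $\mu$, each true face cuts off irrelevant mass at most $\mu$ from the mask. We remove halfspaces that cut off irrelevant mass about $\mu$ and relevant mass well below $\mu+1/s$. This test has variance about $L\mu$, so it needs about $L\mu/(\mu+1/s)^2\le sL$ bags at every level. Only about $\min\{1/\mu,s\}$ halfspaces are removed per step, so the total relevant mass lost is small.

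For Theorem 3, we view each query as a function of a hidden sign vector and bound its high moments. For Theorem 4, we clone each row group of the planted matrix into about $s$ independent positive bags.

**Technical novelty**: Greedy set cover makes about $s$ adaptive choices. Paying for them with fresh bags, or with uniform convergence over masks, would lose the factor $s$ that sparsification gains. We instead remove candidates at random with doubling rates, and we tie the test threshold to the current level. This needs only polylogarithmically many batches, each of size $\tilde O(sL)$. In Theorem 3, bounding the whole Fourier spectrum of the label covariance gives the full factor $d$, even for queries that read an entire bag.

## 4 Conclusion

With independent tokens, efficient multiple-instance learning of rectangles costs a factor $L$ more than learning with unlimited computation, up to logarithms and in the models of Theorems 3 and 4. Iterated token sparsification attains this rate without an initial model or any assumption on the token distribution.

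Two limitations remain. For rectangles with order $d$ faces, the full lower bound is proved only for statistical queries, while the reduction gives nearly $\sqrt d\,L/\epsilon$. We have also not optimized the logarithmic factors, and we report no numerical experiments.

---

# Appendix

Appendix A compares this paper with the two closest works. Appendix B gives definitions and algorithms. Appendix C states the key lemma and proves the theorems, and Appendix D proves that lemma. Appendix E contains two supporting lemmas. Appendix F treats general concept classes.

## A Comparison with Two Related Works

### A.1 Comparison with Blum and Kalai (1998)

Blum and Kalai estimate single-token statistics from bags, and our estimator (4) is a variant of that idea. Locating every face to accuracy $\epsilon/d$ with variance $L$ per bag costs $d^2L/\epsilon^2$ bags, which is the order of their bound. We apply the estimator only inside a shrinking mask, and only to bags that earlier masks have not explained.

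### A.2 Comparison with Li et al. (2023)

Li et al. analyze SGD for softmax attention. Their tokens are noisy copies of finitely many patterns, their labels are majority votes, and training starts from a good initial model. We take from them the idea that removing irrelevant tokens lowers the sample complexity. Our masks are hard, our labels are disjunctions, and our token distribution is arbitrary. None of their theorems is used below.

## B Preliminaries

Fix a set $\mathcal U$. Define
$$\pi_+=\Pr[\text{live},\,y=1],\qquad\pi_-=\Pr[\text{live},\,y=0].$$
When both are positive, put
$$P=\mathcal D(\cdot\mid\mathcal C\setminus\mathcal U),\qquad Q=\mathcal D(\cdot\mid(\mathcal C\cup\mathcal U)^c),\qquad\alpha=\mathcal D(\mathcal C\mid\mathcal U^c).$$
The tokens of a live bag are independent with law $\mathcal D(\cdot\mid\mathcal U^c)$. Hence a live negative bag has law $Q^L$. A live positive bag has $K$ relevant tokens, where $K\sim\mathrm{Bin}(L,\alpha)$ conditioned on $K\ge1$. Given their positions, all tokens are independent, with law $P$ at those positions and law $Q$ elsewhere.

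Since $\pi_+/\pi_-=(1-\alpha)^{-L}-1$, we have
$$\kappa:=\mathbb EK=\frac{L\alpha}{1-(1-\alpha)^L}=\psi\Big(\frac{\pi_+}{\pi_-}\Big),\qquad\psi(o)=\frac{L\,(1-(1+o)^{-1/L})}{o/(1+o)}\in[1,L].\tag{1}$$

Throughout, $T=\lceil\log_2(1/\epsilon)\rceil$ and $\delta_0=\epsilon/(4TL)$.

**Definition 1.** Inputs $(\zeta,\hat\kappa)$ are *valid* for precision $\omega\in(0,1]$ if $\epsilon/(TL)\le\zeta\le1/L$, $1\le\hat\kappa\le L$, and $|\kappa/\hat\kappa-1|\le\omega$. A *mask learner with budget $B$ and precision $\omega$* takes valid inputs, uses at most $BL$ live positive bags and $B/\zeta$ live negative bags, and returns a set $\mathcal A$ with
$$\mathbb E[1-P(\mathcal A)]\le\tfrac12,\qquad\mathbb E\,Q(\mathcal A)\le\zeta.\tag{2}$$

Valid inputs satisfy
$$\delta_0\le\zeta/4\le1/4.\tag{3}$$

For a scalar or vector function $\phi$, and independent live bags $\mathbf X^+$ and $\mathbf X^-$ with labels $1$ and $0$, define the *contrast*
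$$Z_\phi=\frac1{\hat\kappa}\left[\sum_{l=1}^L\phi(\mathbf x_l^+)-\Big(1-\frac{\hat\kappa}L\Big)\sum_{l=1}^L\phi(\mathbf x_l^-)\right].\tag{4}$$
Lemma 3 shows that it estimates $P\phi$.

**Algorithm 1 (Adding masks).** Start with $\mathcal U=\emptyset$. Repeat the following $T$ times, and then return $\mathcal U$.

1. Compute empirical frequencies $\hat\pi_\pm$ from $O(T/(\omega^2\epsilon))$ fresh bags.
2. If $\hat\pi_+<\epsilon$, return $\mathcal U$. Otherwise, if $\hat\pi_-<\epsilon$, return $\mathbb R^d$.
3. Put $\hat\kappa=\psi(\hat\pi_+/\hat\pi_-)$ and $\zeta=\epsilon/(TL\hat\pi_-)$.
4. Run the mask learner on fresh live bags, obtained by rejection sampling. Replace $\mathcal U$ by $\mathcal U\cup\mathcal A$.

**Algorithm 2 (Token sparsification for rectangles).** Put $J=\lceil\log_2(4s/\zeta)\rceil$. Draw $m=\lceil2^J\log(4s/\delta_0)\rceil$ tokens from $Q$. The *candidates* are the halfspaces $\{x_j\ge z_j\}$ and $\{x_j\le z_j\}$, for every drawn token $\mathbf z$ and coordinate $j$.

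Put $I=\lceil\log_2(2dm)\rceil$. Let $R=O(\Lambda^2)$ be an upper bound on $J(I+1)$ over all valid $\zeta$. Put $\eta=1/(208R)$ and $\omega=\eta/16$.

Start with $\mathcal A=\mathbb R^d$. For each *level* $\mu=1,\frac12,\dots,2^{-(J-1)}$, let $\mathscr F$ be the list of all candidates and put $\tau=\eta(\mu+1/s)$. Then perform the following *step* for each $\rho=2^{-I},2^{-I+1},\dots,1$.

1. For each $\mathcal G\in\mathscr F$, estimate $q_{\mathcal G}=Q(\mathcal A\cap\mathcal G)$ by an empirical frequency $\hat q_{\mathcal G}$. Estimate $p_{\mathcal G}=P(\mathcal A\cap\mathcal G)$ by a median of means $\hat p_{\mathcal G}$ of contrasts with $\phi=\mathbb 1_{\mathcal A\cap\mathcal G}$. All candidates share one fresh batch, whose size is given in Appendix D.1.
2. Keep in $\mathscr F$ only those $\mathcal G$ with $\mu/4\le\hat q_{\mathcal G}\le2\mu$ and $\hat p_{\mathcal G}\le\tau$.
3. Select each $\mathcal G\in\mathscr F$ independently with probability $\rho$. Remove the selected halfspaces from $\mathcal A$.

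Return $\mathcal A$ after the last level.

**Lemma 1 (Standard estimates).** *Let $\theta,\mu,\delta\in(0,1]$.*

1. *The empirical frequency over $O(\log(2/\delta)/(\theta^2\mu))$ trials estimates a probability $q$ within $\theta\max\{q,\mu\}$, with probability at least $1-\delta$.*
2. *For independent copies of a variable with variance $v$, the median of $\lceil8\log(2/\delta)\rceil$ means of blocks of size $b$ is within $2\sqrt{v/b}$ of the expectation, with probability at least $1-\delta$.*
3. *Draw $m$ independent points from a distribution on $\mathbb R$, and fix an open or closed half-line $H$. Let $H'$ consist of the points of $H$ strictly closer to its endpoint than every sample point in $H$. Then $H'$ has mass above $\theta$ with probability at most $e^{-\theta m}$.*

Part 1 is the Chernoff bound. Part 2 follows from the Chebyshev and Hoeffding inequalities. In part 3, the event requires that no sample falls in the shortest initial segment of $H$ of mass at least $\theta$.

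## C Proof of the Main Theorems and Proposition

The following lemma is proved in Appendix D.

**Lemma 2.** *There are polynomial-time mask learners with the following guarantees.*

**Claim 1.** *For rectangles with $s$ faces, Algorithm 2 has budget $O(s\Lambda^7)$ and precision $\Omega(\Lambda^{-2})$. With probability at least $1-\delta_0$, it satisfies $Q(\mathcal A)\le2s2^{-j}$ after $j$ levels, for every $j\le J$.*

**Claim 2.** *If $s=2d$, one extra step also ensures that $\mathcal A\subseteq\mathcal C$ with probability at least $1-\delta_0$.*

**Claim 3.** *For halfspaces with margin $\gamma$, there is a mask learner with budget $O(\gamma^{-2})$ and precision $\gamma/16$.*

**Proof of Theorems 1 and 2.** We first analyze Algorithm 1 with an arbitrary mask learner. By Lemma 1, with probability at least $1-\epsilon$, all estimates in its step 1 satisfy
$$|\hat\pi_\pm-\pi_\pm|\le\frac\omega{10}\max\{\pi_\pm,\epsilon/2\}.\tag{5}$$
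For the analysis, stop at the first violation of (5) and assign risk $1$ to that run. Under (5), $\hat\pi_\pm<\epsilon$ implies $\pi_\pm\le2\epsilon$. Likewise, $\hat\pi_\pm\ge\epsilon$ implies $\epsilon/2\le\pi_\pm\le2\hat\pi_\pm$.

*The inputs are valid.* The range of $\zeta$ follows from $\epsilon\le\hat\pi_-\le1$. The numerator and denominator of $\psi$ in (1) are increasing, concave, and zero at $o=0$. Multiplying $o$ by $t\ge1$ therefore multiplies each of them by a factor in $[1,t]$, and multiplies $\psi$ by a factor in $[1/t,t]$. By (5), the estimated ratio $\hat\pi_+/\hat\pi_-$ is within a factor $(1+\omega/10)/(1-\omega/10)\le1+\omega$ of the true ratio. Hence $|\kappa/\hat\kappa-1|\le\omega$.

*Risk.* A live positive bag stays live only if its first relevant token avoids $\mathcal A$. Thus adding $\mathcal A$ gives new values
$$\pi_+'\le\pi_+(1-P(\mathcal A)),\qquad\pi_-'=\pi_-(1-Q(\mathcal A))^L\ge\pi_--\pi_-LQ(\mathcal A).$$
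Let $\Phi=\Pr[y=0]-\pi_-$ be the false-positive probability of $\mathcal U$. It starts at zero. By (2), each round increases it in expectation by at most $\pi_-L\zeta\le2\epsilon/T$. So its final value has $\mathbb E\Phi\le2\epsilon$.

We have $f(\mathcal U)=\pi_++\Phi$ and $f(\mathbb R^d)=\pi_-+\Phi$. A return in step 2 therefore has risk at most $2\epsilon+\Phi$. By (2), runs that complete all $T$ rounds contribute at most $2^{-T}\le\epsilon$ to the expectation of the final $\pi_+$. Adding the probability that (5) fails, the expected risk is at most $6\epsilon$.

*Number of bags.* In expectation, one call of the mask learner consumes at most
$$\frac{BL}{\pi_+}+\frac{B}{\zeta\pi_-}\le\frac{2BL}\epsilon+\frac{2BLT}\epsilon$$
bags. The expected total is thus
$$O\big(T^2(BL+\omega^{-2})/\epsilon\big).\tag{6}$$

Now run the algorithm with $\epsilon/2000$ in place of $\epsilon$, and abort if it exceeds $200$ times the bound (6). By Markov's inequality, it fails with probability at most $0.003+0.005$. Substituting Claims 1 and 3 into (6) gives the two stated bounds.

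For $s=2d$, use Claim 2 and replace the output by the smallest rectangle $\mathcal R$ containing it. The output $\mathbb R^d$ is unchanged. For the output $\mathcal U$, we have $\mathcal U\subseteq\mathcal R\subseteq\mathcal C$ except with additional probability $T\delta_0<0.001$. In that case $f(\mathcal R)\le f(\mathcal U)$. ∎

**Proof of Proposition 1.** This follows from Claim 1, (2), and $\delta_0\le\epsilon/(4L)$. ∎

**Proof of Theorem 3.** Choose the integer $\ell$ for which $\alpha=2^{-\ell}$ satisfies $8\epsilon\le L\alpha<16\epsilon\le1/4$. Then $3\le\ell=O(\Lambda)$. Put $M=\lfloor d/(2\ell)\rfloor\ge d/(4\ell)$.

Index $2\ell M$ coordinates by triples $(i,j,\xi)\in[\ell]\times[M]\times\{\pm1\}$. To draw a token, choose $(j_i,\xi_i)$ uniformly and independently for each $i\in[\ell]$. Set the coordinates $(i,j_i,\xi_i)$ to one and all others to zero.

For $\sigma\in\{\pm1\}^{\ell\times M}$, the target requires $x_{(i,j,-\sigma_{ij})}\le0$ for all $i,j$. It is a rectangle, and its indicator on tokens is
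$$c_\sigma(\mathbf x)=\prod_{i=1}^\ell\frac{1+\xi_i\sigma_{ij_i}}2.$$
It is also the halfspace $\frac12-\sum_{i,j}x_{(i,j,-\sigma_{ij})}>0$. After appending a coordinate $1$ and normalizing, its margin is $1/(2\sqrt{(\ell+1)(\ell M+1/4)})=\Omega(1/\sqrt{d\Lambda})$.

Every target has mass $\alpha$. The bag label $y_\sigma$ therefore has mean
$$\pi=1-(1-\alpha)^L\in[\tfrac78L\alpha,\,L\alpha]\subseteq[7\epsilon,\tfrac14].$$
For a real function $g$ of a bag, put $F_g(\sigma)=\mathbb E[g(\mathbf X)(y_\sigma(\mathbf X)-\pi)]$. Our hypothesis on $N$ gives $Nu\alpha/M=O(c)$. For small enough $c$, Lemma 4 shows that for each fixed $g$, with probability at least $1-e^{-u}$ over a uniform $\sigma$,
$$F_g(\sigma)^2\le\frac{\pi\,\mathbb Eg^2}{4N}.\tag{7}$$

*Queries.* For a query $\phi$, let $p_\sigma$ be its true mean. Let $p_0$ be its mean when the label is $\mathrm{Bernoulli}(\pi)$ and independent of the bag. With $g=\phi(\cdot,1)-\phi(\cdot,0)$, we have $p_\sigma-p_0=F_g(\sigma)$. Under the independent label,
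$$p_0(1-p_0)\ge\mathrm{Var}\,\phi\ge\pi(1-\pi)\,\mathbb Eg^2.$$
So (7) gives $3NF_g^2\le p_0(1-p_0)$.

Suppose $p_0$ were an invalid answer. Then $|F_g|>1/N$ and $NF_g^2>p_\sigma(1-p_\sigma)$, so
$$p_0(1-p_0)\le p_\sigma(1-p_\sigma)+|F_g|<2NF_g^2.$$
This is a contradiction. Hence $p_0$ is a valid answer whenever (7) holds.

*Output.* For a fixed $\{0,1\}$-valued classifier $h$, (7) with $g=h$ gives
$$f(h)=\pi+(1-2\pi)\,\mathbb Eh-2F_h\ge\pi+\tfrac12\mathbb Eh-\sqrt{\pi\,\mathbb Eh}\ge\pi/2>\epsilon.$$

Fix the learner's random bits and answer every query by its $p_0$. This determines at most $e^u/2$ functions, including the output, independently of $\sigma$. For at least half of all $\sigma$, (7) holds for all of them. For those $\sigma$, the oracle that returns $p_0$ whenever it is valid produces exactly this run, and the learner fails. Averaging over the random bits completes the proof. ∎

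**Proof of Theorem 4.** Suppose such a learner exists. Put
$$g=\lfloor L/\lambda\rfloor,\quad k=\lceil L/\lambda^{5/4}\rceil,\quad n=\lfloor s/\lambda^2\rfloor,\quad\theta=2^{-1/n},\quad\alpha=4\epsilon/L.$$
These values satisfy the conditions of Assumption 1. We construct a test for the $kg\times d$ matrix. All biased coins below can be simulated with exponentially small error.

*Cloning.* Replace every entry by $n$ bits. A one becomes $n$ ones. A zero becomes a sample of $\mathrm{Bernoulli}(\theta)^{n}$ conditioned on not being all ones. Since $\theta^n=1/2$, a fair bit becomes $n$ independent $\mathrm{Bernoulli}(\theta)$ bits. Each row group thus yields $n$ matrices of size $g\times d$, which we call *packets*.

Call a token *background* if its coordinates are independent $\mathrm{Bernoulli}(\theta)$. Call it *planted* if its coordinates in $S$ are then reset to one. Under $H_0$, the packets consist of independent background tokens. Under $H_1$, given $S$ and the chosen rows, all tokens are again independent, and each packet has exactly one planted token.

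*Generating a bag.* Draw $K\sim\mathrm{Bin}(L,\alpha)$. Abort if $K>\lambda$ or if fewer than $K$ packets remain. Otherwise take $K$ unused packets and add $L-Kg$ fresh background tokens. Shuffle the $L$ tokens uniformly and attach the label $\mathbb 1[K\ge1]$.

*The test.* Put $\nu=\lceil\sqrt\lambda\rceil$. Run the learner $\nu$ times on fresh bags, enforcing its time bound and that of its hypotheses. Evaluate each hypothesis on $\lceil\nu/\epsilon\rceil$ further bags. Declare $H_1$ if some hypothesis has empirical error at most $2\epsilon$.

*Aborting is unlikely.* The test generates polynomially many bags, and $\Pr[K>\lambda]\le1/\lambda!=L^{-\omega(1)}$. The expected number of packets requested is
$$4\epsilon\nu\,(N+\lceil\nu/\epsilon\rceil)=O(sL/\lambda^{7/2}).$$
There are $kn\ge sL/(2\lambda^{13/4})$ packets. By Markov's inequality, the test aborts with probability $o(1)$. Up to this total variation error, we may treat the generated bags as independent.

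*Under $H_1$.* Fix $S$. Let $\mathcal D$ produce a planted token with probability $\alpha$ and a background token otherwise, and let the target be $\bigwedge_{j\in S}x_j$. The generated bags have law $\mathcal D^L$. A background token satisfies the target with probability $\theta^s\le2^{-\lambda^2}$, so all generated labels are correct with probability $1-o(1)$.

With probability $1-o(1)$, some run therefore has risk at most $\epsilon$. By the Chernoff bound, it passes validation with probability $1-e^{-\Omega(\nu)}$.

*Under $H_0$.* The labels are independent of the bags and have mean $1-(1-\alpha)^L\in[3.5\epsilon,1/4]$. Every hypothesis has risk at least $3.5\epsilon$. Some hypothesis passes with probability at most $\nu e^{-\Omega(\nu)}=o(1)$.

Both error probabilities tend to zero, contradicting Assumption 1. ∎

## D Proof of Lemma 2

### D.1 Proof of Claim 1

Write $\mathcal C^c=\mathcal G_1^*\cup\dots\cup\mathcal G_s^*$, where each set is an axis-parallel halfspace or empty. Let $\mathcal G_i$ be the largest candidate contained in $\mathcal G_i^*$, or the empty set if there is none. Then $P(\mathcal G_i)=0$. By Lemma 1(3), with probability at least $1-\delta_0/4$,
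$$Q(\mathcal G_i^*\setminus\mathcal G_i)\le2^{-J}\quad\text{for all }i.\tag{8}$$

**Accuracy of the estimates.** In each step we require, for all $\mathcal G\in\mathscr F$,
$$|\hat q_{\mathcal G}-q_{\mathcal G}|\le\tfrac18\max\{q_{\mathcal G},\mu\},\qquad|\hat p_{\mathcal G}-p_{\mathcal G}|\le\tfrac12\max\{p_{\mathcal G},\tau\}\ \text{ if }q_{\mathcal G}\le4\mu.\tag{9}$$
The sets $\mathcal A\cap\mathcal G$ are fixed before the batch is drawn, and there are $e^{O(\Lambda)}$ of them over all steps. By Lemma 1(1), $O(\Lambda/\mu)=O(s\Lambda/\zeta)$ tokens from $Q$ suffice for the first inequality.

For the second inequality, suppose $q_{\mathcal G}\le4\mu$ and write $p=p_{\mathcal G}$. By Lemma 3, the contrast has bias at most
$$\omega\max\{p,4\mu\}\le\tfrac14\max\{p,\tau\}$$
and variance at most $6p+12L\mu$. Since $\tau\ge\eta/s$ and $\tau^2\ge4\eta^2\mu/s$,
$$\frac{6p+12L\mu}{\max\{p,\tau\}^2}\le\frac{6s}\eta+\frac{3sL}{\eta^2}\le\frac{9sL}{\eta^2}.\tag{10}$$
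By Lemma 1(2), $O(\Lambda)$ blocks of size $\lceil576sL/\eta^2\rceil$ give a deviation of at most $\frac14\max\{p,\tau\}$ from the mean.

With suitable constants, (9) holds in all steps except with probability $\delta_0/4$. There are at most $R$ steps, and $L\le1/\zeta$. The budget is therefore $O(R\cdot s\Lambda/\eta^2)=O(s\Lambda^7)$.

For the rest of the analysis, halt the process as soon as (8) or (9) fails. Two consequences of (9) will be used.

- (a) Every candidate kept in $\mathscr F$ has $\mu/8\le q_{\mathcal G}\le4\mu$ and $p_{\mathcal G}\le2\tau$.
- (b) Every candidate with $\mu/2<q_{\mathcal G}\le\mu$ and $p_{\mathcal G}=0$ is kept.

**Irrelevant mass.** We show by induction that $Q(\mathcal A\cap\mathcal G_i)\le\mu$ for all $i$ at the start of level $\mu$. This is trivial for $\mu=1$.

Within a level, this mass never increases. If it stays above $\mu/2$, then $\mathcal G_i$ stays in $\mathscr F$ by (b), and it is removed from the mask in the step with $\rho=1$. So the mass is at most $\mu/2$ when the level ends.

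The distribution $Q$ is supported on $\bigcup_i\mathcal G_i^*$. By (8), after $j\le J$ levels,
$$Q(\mathcal A)\le s(2^{-j}+2^{-J})\le2s2^{-j}.\tag{11}$$

**Relevant mass.** Throughout level $\mu$, (11) gives $Q(\mathcal A)\le m_\mu:=\min\{1,2s\mu\}$. Consider a step with rate $\rho$, just before its random selection. Define
$$W=\sum_{\mathcal G\in\mathscr F}Q(\mathcal A\cap\mathcal G),$$
with $W=0$ if the process has halted. We claim that
$$\mathbb E[\rho W]\le m_\mu.\tag{12}$$

In the first step of the level, this holds because $\rho|\mathscr F|\le2^{-I}\cdot2dm\le1$.

In a later step, condition on the state just before the previous selection, whose rate was $\rho/2$. Suppose a token of the mask then lay in $t$ members of the list. It survives that selection with probability $(1-\rho/2)^t$. If it survives, it is counted at most $t$ times in $W$, since the list only shrinks. Moreover,
$$t(1-\rho/2)^t\le te^{-t\rho/2}\le\frac2{e\rho}\le\frac1\rho.$$
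Integrating over the previous mask with respect to $Q$ proves (12).

By (a), $|\mathscr F|\le8W/\mu$. The expected number of selected halfspaces is thus at most $8m_\mu/\mu$, and each removes $P$-mass at most $2\tau$. The expected loss in one step is at most
$$\frac{16\tau m_\mu}\mu=16\eta\Big(m_\mu+\frac{m_\mu}{s\mu}\Big)\le48\eta.\tag{13}$$

Summing over the steps and using (3),
$$\mathbb E[1-P(\mathcal A)]\le48R\eta+\delta_0\le\tfrac12.$$
By (11), $\mathbb E\,Q(\mathcal A)\le2s2^{-J}+\delta_0\le\zeta$. This proves (2). ∎

### D.2 Proof of Claim 2

After Algorithm 2, draw $O(s\Lambda/\eta)$ fresh live bags of each label. The new candidates are the open halfspaces $\{x_j>z_j\}$ and $\{x_j<z_j\}$, for all tokens $\mathbf z$ in these bags. Put $\mu=1/s$ and $\tau=2\eta/s$. Compute estimates satisfying (9) from another batch, with failure probability at most $\delta_0/4$. Remove from $\mathcal A$ *every* new candidate with $\hat q_{\mathcal G}\le2\mu$ and $\hat p_{\mathcal G}\le\tau$.

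Each removed candidate has $p_{\mathcal G}\le2\tau$. The candidates form $2d=s$ nested chains, so this step loses $P$-mass at most $2s\tau=4\eta$. Since $48R\eta+4\eta\le1/4$, the guarantee (2) still holds.

Fix a nonempty $\mathcal G_i^*$, and let $\mathcal G$ be the smallest new candidate containing it. It exists because every positive bag has a token in $\mathcal C$. Apply Lemma 1(3) to the complement of $\mathcal G_i^*$ twice: once to the first relevant tokens of the positive bags, and once to the tokens of the negative bags. Except with probability $\delta_0/4$, for all $i$,
$$P(\mathcal G\setminus\mathcal G_i^*)\le\tau/2,\qquad Q(\mathcal G\setminus\mathcal G_i^*)\le1/(2s).$$

Appendix D.1 gives $Q(\mathcal A\cap\mathcal G_i^*)\le2\cdot2^{-J}\le1/(2s)$. Hence $q_{\mathcal G}\le\mu$ and $p_{\mathcal G}\le\tau/2$, and by (9), $\mathcal G$ is removed. The final mask is disjoint from every $\mathcal G_i^*$, so it lies in $\mathcal C$. The four failure probabilities sum to $\delta_0$. ∎

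### D.3 Proof of Claim 3

Put $n=\lceil384L/\gamma^2\rceil$, $m=\lceil1/\zeta\rceil$, $\beta=(24Ln)^{-1/2}$, and $\mathbf w_1=\mathbf 0$. For $t=1,\dots,n$, do the following with fresh data.

1. Let $Z_t$ be the contrast for $\phi_t(\mathbf x)=\mathbf x\,\mathbb 1[\mathbf w_t^\top\mathbf x\le0]$.
2. Draw $m$ tokens from $Q$. Let $V_t$ be the first one with $\mathbf w_t^\top\mathbf x>0$, or $\mathbf 0$ if there is none.
3. Let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t+\beta(Z_t-V_t)$ onto the unit ball.

Then choose $t\in[n]$ uniformly and put $\mathcal H_t=\{\mathbf x:\mathbf w_t^\top\mathbf x>0\}$. Draw $m$ more tokens from $Q$. Return $\mathcal A=\mathcal H_t$ if none of them lies in $\mathcal H_t$, and $\mathcal A=\emptyset$ otherwise.

This uses $n$ positive bags and $O(n(1+m/L))=O(1/(\gamma^2\zeta))$ negative bags, as required.

Put $a_t=1-P(\mathcal H_t)$ and $b_t=1-(1-Q(\mathcal H_t))^m$. A relevant token outside $\mathcal H_t$ satisfies $(\mathbf w_*-\mathbf w_t)^\top\mathbf x\ge\gamma$. An irrelevant token inside $\mathcal H_t$ satisfies $(\mathbf w_*-\mathbf w_t)^\top\mathbf x\le-\gamma$.

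Given $\mathbf w_t$, Lemma 3 shows that $Z_t$ has bias of norm at most $2\omega=\gamma/8$ and variance at most $9L$. Therefore
$$\mathbb E\big[(\mathbf w_*-\mathbf w_t)^\top(Z_t-V_t)\mid\mathbf w_t\big]\ge\gamma(a_t+b_t)-\gamma/4,\qquad\mathbb E\|Z_t-V_t\|^2\le2(9L+2)+2\le24L.$$
Projection does not increase the distance to $\mathbf w_*$. Expanding $\|\mathbf w_{t+1}-\mathbf w_*\|^2$ and telescoping gives
$$\frac1n\sum_{t=1}^n\mathbb E\big[(\mathbf w_*-\mathbf w_t)^\top(Z_t-V_t)\big]\le\frac1{2\beta n}+12\beta L=\sqrt{\frac{24L}n}\le\frac\gamma4.$$

For the random index $t$, it follows that $\mathbb E[a_t+b_t]\le1/2$. The last check rejects with probability $b_t$, so $\mathbb E[1-P(\mathcal A)]\le1/2$. Finally,
$$\mathbb E\,Q(\mathcal A)\le\max_{q\in[0,1]}q(1-q)^m\le1/m\le\zeta.\qquad∎$$

## E Other Useful Lemmas

**Lemma 3 (Contrast).** *For valid inputs,*
$$\mathbb EZ_\phi=P\phi+\Big(\frac\kappa{\hat\kappa}-1\Big)(P\phi-Q\phi),\qquad\mathrm{Var}\,Z_\phi\le6\,P\|\phi\|^2+3L\,Q\|\phi\|^2.$$

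**Proof.** The two sums in (4) have means $\kappa P\phi+(L-\kappa)Q\phi$ and $LQ\phi$. This gives the formula for $\mathbb EZ_\phi$.

By (1), $\mathbb E[K(K-1)]=(L-1)\alpha\kappa\le\kappa^2$, so $\mathrm{Var}\,K\le\kappa$. Conditioning on $K$, the variance of the first sum is at most
$$\kappa P\|\phi\|^2+(L-\kappa)Q\|\phi\|^2+\kappa\|P\phi-Q\phi\|^2\le3\kappa P\|\phi\|^2+2L\,Q\|\phi\|^2.$$
The second sum is independent of the first. It has variance at most $L\,Q\|\phi\|^2$, and its coefficient $1-\hat\kappa/L$ lies in $[0,1]$. Divide by $\hat\kappa^2$, and use $\hat\kappa\ge1$ and $\kappa\le2\hat\kappa$. ∎

**Lemma 4 (Concentration of a query).** *In the setting of the proof of Theorem 3, there is an absolute constant $C_1$ such that, for every $g$ and uniform $\sigma$,*
$$\Pr_\sigma\Big[F_g(\sigma)^2>C_1\frac{u\alpha}M\,\pi\,\mathbb Eg^2\Big]\le e^{-u}.$$

**Proof.** Put $t_0=\lceil\log_3(M/(L\alpha^2))\rceil=O(\Lambda)$. For large enough $C$, the hypotheses of Theorem 3 give
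$$\ell t_0^2\le M,\qquad ut_0\le M.\tag{14}$$

*Expansion over tokens.* The function $e_\sigma=(c_\sigma-\alpha)/(1-\alpha)$ has mean zero. Since $1-y_\sigma=(1-\alpha)^L\prod_l(1-e_\sigma(\mathbf x_l))$,
$$y_\sigma-\pi=\sum_{t\ge1}y_\sigma^{(t)},\qquad y_\sigma^{(t)}=(-1)^{t+1}(1-\alpha)^L\sum_{A\subseteq[L],\,|A|=t}\ \prod_{l\in A}e_\sigma(\mathbf x_l).$$
Let $z$ be the entrywise product of $\sigma$ and $\sigma'$. Put
$$r_i=\frac1M\sum_jz_{ij},\qquad\Pi=\prod_{i=1}^\ell(1+r_i),\qquad a=\frac{\alpha^2}{(1-\alpha)^2}.$$
Then $\mathbb E[c_\sigma c_{\sigma'}]=\alpha^2\Pi$ and $\mathbb E[e_\sigma e_{\sigma'}]=a(\Pi-1)$. By independence of the tokens,
$$\mathbb E\big[y_\sigma^{(t)}y_{\sigma'}^{(t')}\big]=\mathbb 1[t=t']\,(1-\alpha)^{2L}\binom Lt a^t(\Pi-1)^t.\tag{15}$$
Write $y_\sigma-\pi=y_\sigma^{\le}+y_\sigma^{>}$ and $F_g=F^\le+F^>$, according to whether $t\le t_0$.

*High orders.* Since $\mathbb Ee_\sigma^2=\alpha/(1-\alpha)$, we have $\mathbb E(y_\sigma^{(t)})^2\le(L\alpha/(1-\alpha))^t\le3^{-t}$. By orthogonality and Cauchy–Schwarz, for every $\sigma$,
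$$F^>(\sigma)^2\le3^{-t_0}\,\mathbb Eg^2\le\frac{L\alpha^2}M\,\mathbb Eg^2.\tag{16}$$

*Low orders.* Expand $y_\sigma^\le(\mathbf X)=\sum_S\hat y_S(\mathbf X)\chi_S(\sigma)$ in the Fourier basis of the cube. By (15), $\mathbb E[y_\sigma^\le y_{\sigma'}^\le]$ is a function $\Gamma(z)$ of $z$ alone. Hence the functions $\hat y_S$ are orthogonal, with $\mathbb E\hat y_S^2=\hat\Gamma(S)$. Also $\widehat{F^\le}(S)=\mathbb E[g\,\hat y_S]$.

The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\|F\|_u^2\le\sum_S(u-1)^{|S|}\hat F(S)^2$ for every real $F$ on the cube and every $u\ge2$. Together with Bessel's inequality, it gives
$$\|F^\le\|_u^2\le\mathbb Eg^2\cdot\max_Su^{|S|}\hat\Gamma(S).\tag{17}$$

Write $\preceq$ for inequality between all Fourier coefficients in $z$. Each $r_i$ has nonnegative coefficients, and this property is preserved by sums and products. Expanding $\Pi^t=(1+(\Pi-1))^t$ and using $\binom tk\le t^k/k!$, we get
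$$0\preceq(\Pi-1)^t\preceq\Pi^t-1\preceq e^{t\sum_ir_i}-1=\prod_{i,j}\big(\cosh\tfrac tM+z_{ij}\sinh\tfrac tM\big)-1.$$

Let $t\le t_0$. By (14), $\cosh(t/M)^{\ell M}\le e^{\ell t^2/(2M)}\le2$. The coefficient of $(\Pi-1)^t$ at $S\ne\emptyset$ is therefore at most $2(t/M)^{|S|}$. Its coefficient at $\emptyset$ is at most $\ell t^2/M$, and it is zero for $t=1$.

Note that $La\le2L\alpha^2\le\alpha/2$, so $\ell La\le\ell2^{-\ell}\le1$. Using $ut\le M$, we obtain
$$u^{|S|}\hat\Gamma(S)\le\sum_{t\ge1}\frac{(La)^t}{t!}\frac{2ut}M=O\Big(\frac{uL\alpha^2}M\Big)\quad(S\ne\emptyset),\qquad\hat\Gamma(\emptyset)\le\sum_{t\ge2}\frac{(La)^t}{t!}\frac{\ell t^2}M=O\Big(\frac{L\alpha^2}M\Big).$$

Combine these bounds with (16), (17) and $L\alpha\le\frac87\pi$. This gives $\|F_g\|_u^2=O(u\alpha\pi/M)\,\mathbb Eg^2$. Markov's inequality gives $\Pr[|F_g|>e\|F_g\|_u]\le e^{-u}$, which proves the lemma. ∎

## F Extension to More General Classes

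Algorithm 1 does not depend on the target class. It therefore gives the dependence $L/\epsilon$ for every class that is learnable from ordinary single-token statistical queries.

**Proposition 2.** *There is an absolute constant $c'>0$ such that the following holds. Suppose that a class can be learned to error $c'/\log(2L/\epsilon)$, under every distribution, by an efficient algorithm making $n$ queries with values in $[0,1]$ and additive tolerance $\tau\le1$. Then it can be learned efficiently to bag risk $\epsilon$, with probability $0.99$, from*
$$\frac{nL}{\tau^2\epsilon}\,\mathrm{polylog}(nL/\epsilon)$$
*bags.*

**Proof.** We construct a mask learner with precision $\omega=\tau/2$. Put $J=\lceil\log_2(2TL/\epsilon)\rceil$, so that $2^{-J}\le\zeta/2$. For small $c'$, the given algorithm has error at most $1/(8J)$, also after the constant rescaling of $\epsilon$ in Appendix C.

Start with $\mathcal A$ equal to the whole space, and repeat the following at most $J$ times.

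1. Estimate $q=Q(\mathcal A)$ within $\frac18\max\{q,\zeta\}$. Stop if the estimate is at most $\zeta/4$.
2. Run the given algorithm on the token distribution $\frac12P+\frac12Q(\cdot\mid\mathcal A)$, labeled by the target.
3. Intersect $\mathcal A$ with the positive region of its hypothesis.

Stopping implies $q\le\zeta/2$, and continuing implies $q\ge\zeta/8$.

A query $\phi$ has mean $\frac12P\phi(\cdot,1)+\frac12\mathbb E_Q[\phi(\cdot,0)\mid\mathcal A]$. By Lemma 3, the contrast estimates $P\phi(\cdot,1)$ with bias at most $\tau/2$ and variance at most $9L$. The conditional expectation is estimated from those fresh tokens of $Q$ that fall in $\mathcal A$. By Lemma 1, a budget $B=O(Jn\tau^{-2}\log(2nL/\epsilon))$ makes all estimates accurate and all answers valid, except with probability $\delta_0$.

On this event, each repetition removes $P$-mass at most $1/(4J)$ and at least halves $Q(\mathcal A)$. The final mask has $P(\mathcal A)\ge3/4$ and $Q(\mathcal A)\le\zeta/2$. By (3), it satisfies (2). The bound now follows from (6) and the argument after it. ∎

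For example, Proposition 2 gives $\tilde O(\mathrm{poly}(d)\,L/\epsilon)$ bags for decision lists (Kearns, 1998). It gives the same bound for halfspaces without a margin, on inputs of polynomial bit length (Blum et al., 1998).
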